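# Log-Normal Delay Tails in Infinite Lattice Uplinks with Many Devices per Cell: Scheduling & Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spatiotemporal models of the Internet-of-things (IoT) uplink replace interacting queues by decoupled ones, and therefore predict geometric delay tails whenever they predict stability. This paper shows that the exact dynamics can behave differently. It studies scheduled uplink (SC-UL) with a fixed grant length and random access uplink (RA-UL) in an infinite, initially empty lattice network with $\alpha$ devices per cell, Bernoulli traffic, channel inversion and Rayleigh fading. For RA-UL, at every $\alpha$, geometric tails end exactly at the saturation throughput. For both schemes and large $\alpha$, there is a range of heavier traffic in which the network remains stable but the probability of a backlog or delay exceeding $k$ is $\exp(-\Theta(\log^2 k))$. This log-normal tail arises with no disorder in the geometry and no heavy tail in the inputs. Both ends of the range are determined on the exponential scale in $\alpha$. Beyond it the tail is at least a power law, and beyond a third explicit threshold every queue diverges. Stability between the last two thresholds is left open. The three exponents of SC-UL depend on its request channel but not on its grant length or data bandwidth.

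**Index Terms**—IoT, grant-based access, grant-free access, interacting queues, heavy tails, stability, multiscale analysis.

## I. Introduction

An IoT device can reach its base station (BS) in two ways. Under RA-UL it contends with the data packet itself. Under SC-UL it contends with a short request and, if successful, obtains a resource block for several slots. In both cases a backlogged device interferes with other cells, so all queues of the network are coupled.

Gharbieh, ElSawy, Yang, Bader and Alouini [1] asked which scheme scales better, and compared their stability regions, mean delays and delay dispersions. Their analysis gives each device memoryless success probabilities, found from a fixed-point equation. Each buffer is then a quasi-birth-death chain with finitely many phases. Such a chain has a geometric tail whenever it is stable, so a single frontier separates good behavior from divergence.

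The coupled system has a mechanism that this description omits. Suppose that all devices in a disc of radius $R$ become backlogged. Cells on the rim have idle neighbors and drain. Cells inside keep accumulating packets until the draining front reaches them. Each layer therefore takes a constant factor longer than the previous one, and the center builds a backlog exponential in $R$. The initial event has probability $e^{-O(R^2)}$, which suggests a tail $\exp(-\Theta(\log^2k))$. This paper proves that law for lattice networks with many devices per cell. The main difficulty is the upper bound, because a congested region lives for an exponentially long time and meets many other fluctuations.

### A. Related Work

Decoupled queues underlie the uplink models of [1]–[3]. Rigorous stability conditions are usually obtained by saturating some or all interferers, both in finite systems [4], [5] and in static Poisson networks [6]. Long transients and metastability at a single receiver are studied in [7], [8]. The interference queueing networks of [9] are infinite and periodic, but their service rates depend on ratios of queue lengths, and their minimal stationary law has exponential tails [10].

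Heavy-tailed delays in random access are known to result from random packet lengths or population sizes [11], and from averaging over a random geometry [12]. None of these is present here. I know of no earlier proof of a log-normal tail in a homogeneous network of this kind.

Several ideas come from other fields. The balance between a volume cost and an exponential lifetime is familiar from disordered magnets [13], where the rare regions are frozen into the medium. Recovery that spreads from a boundary drives the stability theorem of Toom [14] and threshold saturation in coding [15]. The hierarchical grouping of faults in the Appendix follows the spirit of Gács and Reif [16]. In [14] and [16] an island disappears in time linear in its diameter. Here that time is exponential, and the estimate must retain a cost proportional to area at every scale.

### B. Contributions

All results concern BSs on a planar lattice with the same device pattern in every cell and initially empty buffers. No decoupling approximation is made.

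- For RA-UL, at all parameter values, the tail is geometric below the saturation throughput and at least log-normal above it (Theorem 1).
- For RA-UL and for SC-UL with a fixed grant length, write the arrival rate as $e^{-\alpha\tau}$, keep the radio resources fixed, and let $\alpha$ be large. There are explicit exponents $\tau_{\rm G}>\tau_{\rm M}>\tau_{\rm S}$. Away from these values, the tail is geometric for $\tau>\tau_{\rm G}$, log-normal for $\tau_{\rm M}<\tau<\tau_{\rm G}$, and at least a power law for $\tau<\tau_{\rm M}$. All queues diverge for $\tau<\tau_{\rm S}$ (Theorem 2).
- In the same limit, a fixed finite network has only a geometric phase and an unstable phase (Corollary 1). On the hexagonal grid with the radio parameters of [1], each scheme can be stable where the other diverges, depending on the bandwidth (Corollary 2).

The lattice replaces the Poisson geometry of [1], which contains arbitrarily crowded cells. Any heavy tail found here is thus caused by the interaction of the queues.

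### C. Notation & Organization

For a set $I$ of integers or cells, $|I|$ is its cardinality. Constants $c,K>0$ may change from line to line and may depend on all system parameters. Terms $o(\alpha)$ do not depend on the arrival rate. Section II gives the model, Section III the analysis, Section IV a numerical comparison, and Section V the conclusions. The multiscale estimate is proved in the Appendix.

## II. System Model

### A. Spatial & Physical Layer Parameters

The BSs form a lattice $\Lambda\subset\mathbb R^2$. Let $V$ be the closed Voronoi cell of the origin and $|V|$ its area. Cell $x\in\Lambda$ has $\alpha$ devices at $x+y_1,\dots,x+y_\alpha$, with $y_j\in V\setminus\{0\}$. When $\alpha\to\infty$, the empirical law of the $y_j$ is assumed to converge weakly to the uniform law on $V$.

The path-loss exponent is $\eta>2$. Each device inverts its path loss so that its own BS receives mean power $\rho$. A device with offset $y$ in cell $x+z$ is then received at BS $x$ with mean power $\rho g_z(y)$, where

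$$g_z(y)=\left(\frac{|y|}{|y+z|}\right)^{\eta},\qquad g_0=1 .$$

The numbers $\bar g_z=\sup_V g_z$ are at most one and are summable. Fading power gains are unit-mean exponential, independent across links and slots. The noise power is $\nu\rho$ with $\nu>0$.

### B. MAC Layer Parameters

In each slot, each device independently receives a packet with probability $a\in(0,1)$. Arrivals occur after transmissions. Buffers are infinite and first-come first-served. Let $Q_i(t)$ be the queue of device $i$ at the start of slot $t$, with $Q_i(0)=0$. A device is *busy* if its queue is positive. A cell is *empty* if it has no busy device.

Both schemes use the following contention rule, with parameters $(\theta,n)$. Each contender picks one of $n$ channels uniformly and independently. On each channel, a BS decodes the strongest contender of its own cell if that contender's signal-to-interference-plus-noise ratio (SINR) exceeds $\theta$. All other contenders on the channel, in every cell, interfere. For fixed fading and channel choices, adding contenders can only prevent a given device from being decoded.

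### C. SC-UL Scheme

Busy devices without a grant contend with requests, and $(\theta,n)=(\theta_{\rm SR},n_{\rm Z})$. Each BS has $q\ge1$ data resource blocks on separate spectrum. It gives its free blocks to decoded requesters for the next $N$ slots, breaking ties at random. Requesters left without a block contend again.

A grant holder sends one packet per slot, which departs if its SINR exceeds $\theta_{\rm Tx}$. The grant ends early if the buffer empties. Unless stated otherwise, $N$ is finite. At most one device per cell uses a block, so data fading can be indexed by slot, block, transmitting cell and receiving BS.

### D. RA-UL Scheme

Every busy device contends with its oldest packet, and $(\theta,n)=(\theta_{\rm UL},n_{\rm c})$. A decoded packet departs. For this scheme set $N=1$. The *saturation throughput* $p_{\rm sat}$ is the probability that a given device is decoded when all devices contend. By channel inversion it is the same for every device.

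### E. Methodology of Analysis

Define

$$\overline T(k)=\sup_{i,t}\mathbb P\{Q_i(t)\ge k\},\qquad \underline T(k)=\inf_i\liminf_{t\to\infty}\mathbb P\{Q_i(t)\ge k\}.$$

The network is *stable* if $\overline T(k)\to0$. Its tail is *geometric* if $e^{-Kk}\le\underline T(k)\le\overline T(k)\le e^{-ck}$ for all large $k$. Its tail is *log-normal* if the same holds with $\log^2k$ in place of $k$ in both exponents.

**Remark 1.** The bounds transfer to delay. Let $\mathcal W_t$ be the sojourn time of a packet that arrives at device $i$ in slot $t$. At most one packet leaves a device per slot, and later packets wait behind earlier ones. With a Chernoff bound on the arrivals, this gives

$$\mathbb P\{Q_i(t)>k\}\le\mathbb P\{\mathcal W_t>k\}\le a^{-1}\overline T(ak/2)+e^{-ak/8}.$$

Two elementary facts are used repeatedly.

*Forcing.* In any state, with probability at least some $c>0$, every device of a given cell receives a packet and none loses one. It suffices that all the arrivals occur and that the cell's own signals fade below the noise threshold. These events are independent across cells and slots. In particular, $\underline T(k)\ge e^{-Kk}$ always holds.

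*Drift.* Suppose a nonnegative process starts at zero, has bounded increments, and has conditional drift at most $-c$ above some level. Then it has an exponential tail, uniformly in time [17].

## III. Performance Analysis

### A. Interference Analysis

Let a device contend against a fixed set of other devices, whose mean gains at its BS are $g_j$. Averaging over channel choices and fading gives

$$\mathbb P\{{\rm SINR}>\theta\}=\exp\Big(-\theta\nu-\sum_j\phi(g_j)\Big),\qquad \phi(g)=-\log\Big(1-\frac{\theta g}{n(1+\theta g)}\Big).\tag{1}$$

Define the weight of cell $z$, and of a set $S\subset\Lambda$, by

$$w_z=\frac1{|V|}\int_V\phi(g_z(y))\,dy,\qquad w(S)=\sum_{z\in S}w_z .$$

The weights are positive and summable, and $w_z=w_{-z}$ because $V=-V$. Dominated convergence gives

$$\sum_z\Big|\frac1\alpha\sum_{j=1}^\alpha\phi(g_z(y_j))-w_z\Big|\to0 .\tag{2}$$

Let $\ell$ be the largest weight of the lattice points on a line through the origin. The maximum is attained because the weights are summable. The three exponents are

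$$\tau_{\rm G}=w(\Lambda),\qquad \tau_{\rm M}=\frac{w(\Lambda)+\ell}{2},\qquad \tau_{\rm S}=\frac{w(\Lambda)+w_0}{2}.\tag{3}$$

Thus $\tau_{\rm G}>\tau_{\rm M}>\tau_{\rm S}$, and $\tau_{\rm M}$ is the weight of the heaviest closed half-plane whose boundary passes through the origin.

The first lemma limits the service of a device whose neighbors are busy.

**Lemma 1.** *Let $S\subset\Lambda$ be finite with $0\in S$, and let $i$ be a device of cell $x$. There are indicators $Y_i(t)$, i.i.d. in $t$ and determined by the channel choices in the cells $x+S$ and the fading toward BS $x$, with the following property. If all devices of $x+S$ are busy throughout an interval $I$ of slots, then $i$ loses at most $N(1+\sum_{t\in I}Y_i(t))$ packets in $I$. The rate $\mu(S)=N\,\mathbb EY_i(t)$ satisfies*

$$\mu(S)\le e^{-\alpha w(S)+o(\alpha)} .$$

*For RA-UL and fixed $\alpha$, $\mu(S)\downarrow p_{\rm sat}$ as $S\uparrow\Lambda$.*

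*Proof.* For RA-UL, let $Y_i(t)$ indicate that $i$ would be decoded if exactly the devices of $x+S$ contended. The departure bound follows from monotonicity of the contention rule, and the rate bound from (1) and (2). The limit holds because the total interference is finite and the fading has a continuous law.

For SC-UL, at most $q$ busy devices per cell abstain from contention. Let $Y_i(t)$ indicate that the SINR of $i$ would exceed $\theta$ against some set obtained from the other devices of $x+S$ by deleting at most $q$ per cell. There are at most $(\alpha+1)^{q|S|}$ such sets. Deleting a device changes the exponent in (1) by at most $\phi(1)$. A union bound gives the rate bound. Each decoded request yields at most $N$ departures, and so does a grant held at the start of $I$. ∎

The second lemma guarantees service when some cells are empty. Put

$$\zeta(r)=\theta\sum_{|z|>r}\bar g_z,\qquad c_0=e^{-\theta_{\rm Tx}\nu}\prod_{z\ne0}(1+\theta_{\rm Tx}\bar g_z)^{-1}>0 .$$

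**Lemma 2.** *Let $r\in(0,\infty]$, let $i$ be a device of cell $x$, and let $Z\subset\Lambda\setminus\{x\}$. There is an event $\mathcal L(i,Z,t)$ that depends only on slots $t$ and $t+1$, through the fading toward BS $x$ and the channel choices in cells within distance $r$ of $x$, and has the following property. If $i$ is busy and the cells of $Z$ are empty at time $t$, then on $\mathcal L(i,Z,t)$ a packet leaves cell $x$ in slot $t$ or $t+1$. Uniformly in $i$, $Z$ and $r$,*

$$\mathbb P\{\mathcal L(i,Z,t)\}\ge\exp\big(-\alpha\,[\,w((\Lambda\setminus Z)-x)+\zeta(r)\,]-o(\alpha)\big).$$

*Proof.* Require the contention SINR of $i$ in slot $t$ to exceed $\theta$ in the following worst case. All devices in cells outside $Z$ and within distance $r$ contend on their chosen channels. All devices in more distant cells use the channel of $i$. The near devices contribute as in (1), and a distant device contributes a factor $(1+\theta g)^{-1}\ge e^{-\theta g}$. By (2), the probability is as stated. If $i$ contends, the strongest device of its cell on its channel is then decoded. This settles RA-UL.

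For SC-UL, require also that in both slots all $q$ blocks of BS $x$ would succeed against one interferer of mean gain $\bar g_z$ from every other cell $x+z$. This costs a factor $c_0^{2q}$. If cell $x$ has a grant holder in slot $t$, a packet leaves in that slot. Otherwise $i$ contends and all blocks are free. Some device then obtains a grant, and a packet leaves in slot $t+1$. ∎

The third lemma shows that a large empty disc shields the cells just outside it almost as well as an empty open half-plane. Two points of $\mathbb Z^2$ are *adjacent* if their distance is one.

**Lemma 3.** *For each $\epsilon>0$ there are $\kappa,\varrho>0$ such that the discs*

$$D_v=\{x\in\Lambda:|x-\kappa v|\le\varrho\},\qquad v\in\mathbb Z^2,$$

*cover $\Lambda$, and for all adjacent $v,v'$ and all $x\in D_v\setminus D_{v'}$,*

$$w((\Lambda\setminus D_{v'})-x)\le\tau_{\rm M}+\epsilon .$$

*Proof.* Choose $r$ with $\sum_{|z|>r}w_z\le\epsilon$. Put $\gamma=|V|/(2r)$, $\kappa=\gamma/2$ and $\varrho=\kappa+(\kappa^2+r^2)/\gamma$. The discs cover $\Lambda$ since $\varrho\ge\kappa$.

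Let $u$ be the unit vector from $x$ toward $\kappa v'$. The distance between these two points lies in $(\varrho,\varrho+\kappa]$. If $|z|\le r$ and $z\cdot u\ge\gamma$, then

$$|x+z-\kappa v'|^2\le(\varrho+\kappa)^2-2\varrho\gamma+r^2\le\varrho^2,$$

so $x+z\in D_{v'}$.

Two lattice vectors with $|z|\le r$ and $|z\cdot u|<\gamma$ have determinant smaller than $2\gamma r=|V|$ in absolute value, and hence zero. All such vectors therefore lie on one line, and their total weight is at most $\ell$. By symmetry, $\{z:|z|\le r,\ z\cdot u<\gamma\}$ has weight at most $(w(\Lambda)+\ell)/2=\tau_{\rm M}$. ∎

### B. Queueing Theory Analysis

#### 1) Growth of congestion

Fix $\alpha$, $a$ and $r<\infty$. A *layered set* is a finite $F\subset\Lambda$ with a depth function $d:F\to\{0,1,\dots,\infty\}$ such that every $x$ with $d(x)\ge1$ has a set $S_x\subset\{z\in\Lambda:|z|\le r\}$ satisfying

$$0\in S_x,\qquad \mu(S_x)<a,\qquad x+S_x\subset F,\qquad d\ge d(x)-1\ \text{ on } x+S_x .$$

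**Lemma 4.** *There are $\delta,K>0$, independent of the layered set, such that:*

*(a) If $d(x)\ge R\ge1$, every device $i$ of cell $x$ satisfies*
$$\liminf_{t\to\infty}\mathbb P\{Q_i(t)\ge\delta(1+\delta)^{R-1}\}\ge e^{-K|F|}.$$

*(b) If $d\equiv\infty$, then almost surely $\liminf_tQ_i(t)/t\ge\delta$ for all devices of $F$.*

*Proof.* There are finitely many possible sets $S_x$. Choose $\delta>0$ so that $a-\mu(S_x)\ge2\delta$ for all of them. Let $L\ge2N+2$ be an integer, fixed below. By forcing for $L$ slots, from any state, all queues in $F$ reach at least $L$ with probability at least $c^{L|F|}$. Count time from the end of these slots.

Let $A_i(s)$ be the arrival indicator. For a device $i$ in a cell $x$ of positive depth, take $Y_i$ from Lemma 1 with $S=S_x$. Call $i$ *good* if

$$\sum_{s<t}\big(A_i(s)-NY_i(s)\big)\ge\delta t-L/2\qquad\text{for all }t\ge0 .$$

The summands are i.i.d. with mean at least $2\delta$. Hence the probability that $i$ is not good tends to zero as $L\to\infty$, uniformly in $i$ and $F$.

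Each of these events is independent of the family of all but $\Delta$ others, where $\Delta\ge1$ does not depend on $L$ or $F$. The Lovász local lemma [18] states that if $M$ such events each have probability at most $1/(e(\Delta+1))$, then none occurs with probability at least $(1-1/(\Delta+1))^M$. So for a suitable fixed $L$, all devices are good with probability at least $2^{-\alpha|F|}$.

Work on this event. Put $t_0=L$ and $t_{j+1}=t_j+\lceil\delta t_j\rceil$. We claim that all devices of depth at least $j$ are busy in slots $0,\dots,t_j-1$. This holds for $j=0$. If it holds for $j$, then Lemma 1 applies up to time $t_j$ to every device $i$ of depth at least $j+1$, and gives

$$Q_i(t)\ge L+\delta t-L/2-N\ge\delta t+1,\qquad 0\le t\le t_j .\tag{4}$$

A device loses at most one packet per slot, so the claim holds for $j+1$.

The whole event has probability at least $e^{-K|F|}$ from any state. Starting it $L+t_{R-1}$ slots before a given time and using (4) proves (a). If $d\equiv\infty$, then (4) holds for all $t$. The event in (b) thus has conditional probability at least $e^{-K|F|}$ given any finite history. By Lévy's zero-one law it has probability one. ∎

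#### 2) Recovery from congestion

The next lemma does not refer to a protocol. Each site $v\in\mathbb Z^2$ has a random set $\mathcal C_v\subset\{0,1,\dots\}$ of *congested* times, and a finite number $f_v(t)$ of *faults* at each time $t$. A *run* of a set of integers is a maximal interval contained in it.

**Lemma 5.** *Assume the following.*

*(H1) If a run of $\mathcal C_v$ starts at $s$, then $f_v(s)\ge1$.*

*(H2) If $I$ is a finite initial segment of a run of $\mathcal C_v$, and $v'$ is adjacent to $v$, then*
$$|I|\le|\mathcal C_{v'}\cap I|+2\sum_{t\in I}f_v(t).$$

*(H3) With $p=2^{-131}$, every finitely supported family of nonnegative integers $m_{v,t}$ satisfies*
$$\mathbb P\{f_v(t)\ge m_{v,t}\text{ for all }v,t\}\le p^{\sum m_{v,t}}.$$

*Then for all $v$, $t$ and integers $h\ge2^{21}$,*

$$\mathbb P\{[t-h,t]\subset\mathcal C_v\}\le2^{-(\log_2h)^2/42^2}.$$

*Proof.* See the Appendix. ∎

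**Lemma 6.** *For either scheme and each $\epsilon>0$ there is $\alpha_0$ such that, if $\alpha\ge\alpha_0$ and $a\le e^{-\alpha(\tau_{\rm M}+\epsilon)}$, then $\overline T(k)\le e^{-c\log^2k}$ for all large $k$.*

*Proof.* Take the discs of Lemma 3 for $\epsilon/8$, and take $r<\infty$ with $\zeta(r)\le\epsilon/8$. These choices do not depend on $\alpha$. By Lemma 2, for large $\alpha$,

$$\mathbb P\{\mathcal L(i,D_{v'},t)\}\ge e^{-\alpha(\tau_{\rm M}+\epsilon/2)}\tag{5}$$

whenever $v,v'$ are adjacent and $i$ belongs to a cell of $D_v\setminus D_{v'}$.

Divide time into frames of $m=2\lceil e^{\alpha(\tau_{\rm M}+3\epsilon/4)}\rceil$ slots. Put frame $b$ in $\mathcal C_v$ if $D_v$ holds a packet at some time in $[bm,(b+1)m]$. Say that $v$ *stalls* in frame $b$ if, for some adjacent $v'$ and some device $i$ of $D_v\setminus D_{v'}$, the event $\mathcal L(i,D_{v'},t)$ fails for every even slot $t$ of the frame. Let $f_v(b)$ be the number of arrivals to $D_v$ in frame $b$, plus one if $v$ stalls.

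*Hypothesis (H1).* The disc $D_v$ is empty at the beginning of the first frame of a run. That frame therefore contains an arrival.

*Hypothesis (H2).* Consider a frame $b\in I$ with $b\notin\mathcal C_{v'}$ and $f_v(b)=0$. The disc $D_{v'}$ is empty throughout the frame. Since $D_v$ is congested and has no arrival, some device $i$ of $D_v\setminus D_{v'}$ is busy at the start of the frame. Since $v$ does not stall, $\mathcal L(i,D_{v'},t)$ occurs at an even slot $t$ of the frame. Either $i$ has emptied by then, or Lemma 2 applies. In both cases a packet leaves $D_v$ in frame $b$.

The disc is empty at the start of $I$. So the number of such frames is at most the number of arrivals during $I$, which is at most $\sum_{b\in I}f_v(b)$. The same sum bounds the number of frames with $f_v(b)\ge1$. This proves (H2).

*Hypothesis (H3).* Let $D=\max_v|D_v|$. The mean number of arrivals to a disc in a frame is at most $p_1=D\alpha ma$. By (5), a stall has probability at most $p_2=4D\alpha\exp(-e^{\alpha\epsilon/4})$. Both tend to zero as $\alpha\to\infty$. Stalls are independent of arrivals, so for $j\ge1$,

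$$\mathbb P\{f_v(b)\ge j\}\le p_1^j+p_2p_1^{j-1}\le(p_1+p_2)^j .$$

Attach arrivals and channel choices to the cell of the device, and fading to the receiving BS. Then $f_v(b)$ depends only on variables of frame $b$ attached to cells within distance $\varrho+r$ of $\kappa v$. Fix an integer $M>2(\varrho+r)/\kappa$. Within each of the $M^2$ residue classes of $v$ modulo $M$, all the variables $f_v(b)$ are independent. One class carries at least a fraction $M^{-2}$ of $\sum m_{v,b}$. Hence (H3) holds once $(p_1+p_2)^{1/M^2}\le2^{-131}$.

Finally, if $Q_i(t)\ge k$, then $i$ was busy at times $t-k+1,\dots,t$. Any disc containing its cell is therefore congested in frame $\lfloor t/m\rfloor$ and in the preceding $\lfloor k/m\rfloor-1$ frames. Lemma 5 gives the result. ∎

### C. Phase Diagram & Performance Assessment

**Theorem 1.** *Consider RA-UL in the lattice network of Section II, with any $\alpha\ge1$. If $a<p_{\rm sat}$, the tail is geometric. If $a>p_{\rm sat}$, then $\underline T(k)\ge e^{-K\log^2k}$ for all large $k$.*

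*Proof.* A busy device is decoded with conditional probability at least $p_{\rm sat}$. The first statement follows by drift and forcing.

If $a>p_{\rm sat}$, Lemma 1 gives a radius $r$ such that $S=\{z:|z|\le r\}$ has $\mu(S)<a$. Then

$$F=\{x\in\Lambda:|x|\le rR\},\qquad d(x)=\lfloor R-|x|/r\rfloor,\qquad S_x=S\tag{6}$$

is a layered set with $d(0)=R$ and $|F|=O(R^2)$. Apply Lemma 4(a) to its translates, with $R$ of order $\log k$. ∎

**Theorem 2.** *Consider RA-UL, or SC-UL with finite $N$, in the initially empty lattice network of Section II. Fix all parameters except $\alpha$ and $a=e^{-\alpha\tau}$, and let the exponents be given by (3). For each $\epsilon>0$ there is $\alpha_0$ such that the following hold for all $\alpha\ge\alpha_0$ and $\tau>0$.*

1. *If $\tau\ge\tau_{\rm G}+\epsilon$, the tail is geometric.*
2. *If $\tau_{\rm M}+\epsilon\le\tau\le\tau_{\rm G}-\epsilon$, the network is stable and, for all large $k$,*
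$$e^{-K\log^2k}\le\underline T(k)\le\overline T(k)\le e^{-c\log^2k}.$$
3. *If $\tau\le\tau_{\rm M}-\epsilon$, then $\underline T(k)\ge k^{-K}$ for all large $k$.*
4. *If $\tau\le\tau_{\rm S}-\epsilon$, then almost surely every queue grows linearly.*

*For RA-UL, the conclusion of part 2 holds whenever $p_{\rm sat}<a\le e^{-\alpha(\tau_{\rm M}+\epsilon)}$. The constants $c$ and $K$ may depend on $\alpha$ and $a$.*

*Proof.* *Part 1.* Apply Lemma 2 with $Z=\emptyset$ and $r=\infty$. A nonempty cell loses a packet within two slots with conditional probability at least $e^{-\alpha\tau_{\rm G}-o(\alpha)}$. For large $\alpha$ this exceeds $2\alpha a$, the mean number of arrivals. Apply the drift bound to the backlog of the cell at even times. Forcing gives the lower bound.

*Part 2.* The upper bound is Lemma 6. For the lower bound, choose a ball $S$ with $w(S)>\tau_{\rm G}-\epsilon/2$. Lemma 1 gives $\mu(S)<a$ for large $\alpha$, so the layered set (6) applies. The final statement about RA-UL combines Lemma 6 with Theorem 1.

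*Part 3.* Let $e$ be a unit vector along a line of weight $\ell$, and let $e'$ be a unit normal to it. Choose $r$ so that both half-balls $S^\pm=\{z:|z|\le r,\ \pm z\cdot e'\ge0\}$ have weight above $\tau_{\rm M}-\epsilon/2$. Then $\mu(S^\pm)<a$ for large $\alpha$. Put

$$F=\{x\in\Lambda:|x\cdot e|\le rR,\ |x\cdot e'|\le r\},\qquad d(x)=\lfloor R-|x\cdot e|/r\rfloor .$$

Take $S_x=S^-$ if $x\cdot e'\ge0$, and $S_x=S^+$ otherwise. This is a layered set with $d(0)=R$ and only $O(R)$ cells. Lemma 4(a), with $R$ of order $\log k$, gives the power law.

*Part 4.* For finite $F$, let $\mathcal E(F)$ be the sum of $w_{x-x'}$ over unordered pairs of distinct cells of $F$. Along growing discs, $\mathcal E(F)/|F|\to\tau_{\rm S}-w_0$. Put $\beta=\tau_{\rm S}-w_0-\epsilon/2$, and take an inclusion-minimal finite $F$ with $\mathcal E(F)>\beta|F|$. For every $x\in F$, minimality gives

$$w(F-x)=w_0+\mathcal E(F)-\mathcal E(F\setminus\{x\})>\tau_{\rm S}-\epsilon/2 .\tag{7}$$

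Hence $\mu(F-x)<a$ for large $\alpha$. So $F$ is layered with $d\equiv\infty$ and $S_x=F-x$. Every cell lies in a translate of $F$, and Lemma 4(b) applies. ∎

Parts 2 and 3 identify $\tau_{\rm M}$ as the exact exponent up to which all moments of backlog and delay remain bounded. Below it, a congested strip of bounded width can outlast an exponentially long time, and it is cheaper to create than a disc. Theorem 2 does not decide whether the infinite network is stable for $\tau_{\rm S}<\tau<\tau_{\rm M}$.

A fixed finite network has no intermediate phase in this limit.

**Corollary 1.** *Keep only the cells of a finite nonempty set $F$, and put*

$$\tau(F)=\max_{\emptyset\ne S\subset F}\ \min_{x\in S}\ w(S-x).$$

*For either scheme, each $\epsilon>0$ and all $\alpha\ge\alpha_0(F,\epsilon)$, the tail is geometric if $\tau\ge\tau(F)+\epsilon$, and some queues grow linearly if $\tau\le\tau(F)-\epsilon$. Moreover, $\sup_F\tau(F)=\tau_{\rm S}$.*

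*Proof.* Let $S\ne\emptyset$ be the set of nonempty cells at time $t$. Some $x\in S$ has $w(S-x)\le\tau(F)$. By Lemma 2 with $Z=\Lambda\setminus S$ and $r=\infty$, a packet leaves within two slots with probability at least $e^{-\alpha\tau(F)-o(\alpha)}$. In the first case this exceeds $2|F|\alpha a$, and the drift bound applies to the total backlog. In the second case, a maximizing $S$ is layered with infinite depth, and Lemma 4(b) applies.

If $x$ is the lexicographically last cell of $S$, then $S-x$ contains at most one of $\pm z$ for each $z\ne0$. Thus $\tau(F)\le\tau_{\rm S}$. The reverse inequality for the supremum follows from (7). ∎

The exponents of SC-UL do not involve $N$, $q$ or $\theta_{\rm Tx}$. With a fixed grant length, scheduling scales like random access on its request channel. Removing the limit on the grant length changes this.

**Proposition 1.** *Consider SC-UL in the lattice network with $N=\infty$, so that a grant lasts until the buffer empties. For every $\alpha$, the tail is geometric whenever $\alpha a<c_0$.*

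*Proof.* Suppose a cell holds at least $\alpha M$ packets. Some device $i$ then holds at least $M$ and is busy in the next $M$ slots. In each slot where the cell has no grant holder, $i$ is its only decoded requester with conditional probability at least some $\pi_0>0$. It suffices that the other signals of the cell fade below the noise threshold while that of $i$ is strong enough. After this event, $i$ holds a grant for the rest of the $M$ slots.

The expected number of slots without a holder is thus at most $1/\pi_0$. In every other slot a packet leaves with conditional probability at least $c_0$. The drift of the cell backlog over $M$ slots is at most $\alpha aM-c_0(M-1/\pi_0)$, which is negative for large $M$. Drift and forcing complete the proof. ∎

## IV. Numerical Results

This section compares the exponents for the radio parameters of [1], listed in Table I. All numbers are analytical bounds. No simulation is used.

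**Table I. Parameters taken from [1]**

| Parameter | Value |
|---|---|
| $\eta$ | 4 |
| $\theta_{\rm SR}$, $n_{\rm Z}$ | $-7$ dB, 64 |
| $\theta_{\rm UL}$ | $-5$ dB |
| $n_{\rm c}$ | 55 (10 MHz) or 110 (20 MHz) |

**Corollary 2.** *On the hexagonal grid with the parameters of Table I,*

$$\tau_{\rm M}^{\rm SC}<\tau_{\rm S}^{\rm RA}\ \text{ at 10 MHz},\qquad \tau_{\rm M}^{\rm RA}<\tau_{\rm S}^{\rm SC}\ \text{ at 20 MHz}.$$

*Hence, for any fixed finite $N$ and $q$ and all large $\alpha$, there are arrival rates at 10 MHz for which all delay moments of SC-UL are bounded while every RA-UL queue diverges. At 20 MHz the same holds with the schemes exchanged.*

*Proof.* Write $O=w(\Lambda)-w_0$. Rotations by $60^\circ$ map each line through the origin to three distinct lines of equal weight. Therefore

$$\tau_{\rm S}=w_0+\tfrac12O,\qquad \tau_{\rm M}\le w_0+\tfrac23O\le\tfrac43\tau_{\rm S}.$$

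The ratio of $\theta g/(1+\theta g)$ at $\theta_{\rm UL}$ to its value at $\theta_{\rm SR}$ lies in $[1.444,1.585]$ for $0<g\le1$, and is below $1.445$ at $g=1$. The function $-\log(1-s)$ is convex and vanishes at zero. At 10 MHz it follows that $w_z^{\rm RA}\ge1.68\,w_z^{\rm SC}$ for all $z$. Since $1.68>4/3$, the first inequality holds.

At 20 MHz, convexity gives

$$w_0^{\rm RA}\le0.841\,w_0^{\rm SC},\qquad O^{\rm RA}\le0.923\,O^{\rm SC},\qquad O^{\rm SC}\le1.2\,\chi\,w_0^{\rm SC},$$

where $\chi=|V|^{-1}\int_V\sum_{z\ne0}g_z(y)\,dy$.

To bound $\chi$, take unit lattice spacing. The second, third and fourth nearest lattice points to any point are at distances at least $1/2$, $1/\sqrt3$ and $\sqrt3/2$. By disc packing, at most $(2s+1)^2$ lattice points lie within distance $s$. Thus, for $y\in V$,

$$\sum_{z\ne0}|y+z|^{-4}\le16+9+\int_{\sqrt3/2}^\infty4s^{-5}\big((2s+1)^2-3\big)\,ds<40.4 .$$

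The mean of $|y|^4$ over $V$ is $7/270$, so $\chi<1.05$. Consequently

$$\tau_{\rm S}^{\rm SC}-\tau_{\rm M}^{\rm RA}\ge0.159\,w_0^{\rm SC}-0.116\,O^{\rm SC}>0.01\,w_0^{\rm SC}>0 .$$

The statements about the queues follow from Lemma 6, Remark 1 and part 4 of Theorem 2. ∎

The curves of [1] concern a Poisson network with at most 500 devices per BS on average, and favor SC-UL at high device density. Corollary 2 concerns a different geometry and the limit of many devices. It shows that in this setting the ranking reverses when the data bandwidth grows and the preamble pool does not.

## V. Conclusions

In an infinite lattice uplink with many devices per cell, stability does not imply geometric delay tails. Under both random access and scheduling with a fixed grant length, the interaction of the queues creates a stable phase with log-normal tails. The interference weight of the whole plane fixes one end of this phase, and that of the heaviest half-plane fixes the other.

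The constants in the upper bound are far too large for dimensioning, and the proof covers only large $\alpha$. For RA-UL, the loss of geometric tails above the saturation throughput holds at every $\alpha$. Stability of the infinite network between $\tau_{\rm S}$ and $\tau_{\rm M}$, and the extension to Poisson geometry, remain open.

## Appendix: Proof of Lemma 5

Sites are merged into $2\times2$ blocks and faults into groups of four. Each step multiplies the number of faults needed for congestion by four, but only doubles the bound on the logarithm of the time scale.

### A. A Class of Systems Preserved by Merging

Let $A\ge1$ and $T\ge0$ be integers. Each site $v\in\mathbb Z^2$ has a set $\mathcal C_v\subset\{0,1,\dots\}$ and a locally finite collection of faults, each with an integer time. Several faults may have the same time. Let $\psi_v(t)$ be the number of faults of $v$ within distance $T$ of $t$, and put $\psi_v(I)=\sum_{t\in I}\psi_v(t)$. Call this an *$(A,T)$-system* if:

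**(P)** $\psi_v(s)\ge1$ whenever a run of $\mathcal C_v$ starts at $s$.

**(S)** For every finite initial segment $I$ of a run of $\mathcal C_v$ and every adjacent $v'$,
$$|I|\le A\big(|\mathcal C_{v'}\cap I|+\psi_v(I)+\psi_{v'}(I)\big).$$

Hypotheses (H1) and (H2) give a $(2,0)$-system. Given an $(A,T)$-system, put

$$E=24A^2(2T+1),\qquad G=672A^2E,\qquad A'=8A^2,\qquad T'=3G .$$

Partition $\mathbb Z^2$ into $2\times2$ blocks, which again form a copy of $\mathbb Z^2$. For a block $B$, define

$$U_B=\bigcup_{v\in B}\mathcal C_v,\qquad \mathcal C'_B=\{t:[t-E,t]\subset U_B\},\qquad \psi_B=\sum_{v\in B}\psi_v .$$

Among the faults of the sites of $B$, choose a maximal family of disjoint quadruples, each with time span at most $2G$. Each chosen quadruple is a *new fault* of $B$, whose time is that of its earliest member. Let $\psi'_B(t)$ count the new faults of $B$ within distance $T'$ of $t$. Below, "fault" without qualification means a fault of the given system.

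By maximality, any four faults of $B$ within distance $G$ of $t$ include a member of a chosen quadruple. Hence

$$\text{four faults of }B\text{ within distance }G\text{ of }t\quad\Longrightarrow\quad\psi'_B(t)\ge1 .\tag{8}$$

**Claim.** *The blocks form an $(A',T')$-system.*

*Two preliminary bounds.* Let $I$ be a finite initial segment of a run of $U_B$. For $v\in B$, the set $\mathcal C_v\cap I$ is a disjoint union of initial segments of runs of $\mathcal C_v$. Summing (S) over them gives, for every adjacent $v'$,

$$|\mathcal C_v\cap I|\le A\big(|\mathcal C_{v'}\cap I|+\psi_v(I)+\psi_{v'}(I)\big).$$

Every site of $B$ is at most two steps from any given $y\in B$. It is also at most two steps from any given adjacent block $B'$, with any intermediate site in $B$. Applying the last inequality at most twice, and summing over the four sites, gives

$$|I|\le4A^2\big(|\mathcal C_y\cap I|+2\psi_B(I)\big),\tag{9}$$

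$$|I|\le4A^2\big(|U_{B'}\cap I|+2\psi_B(I)+2\psi_{B'}(I)\big).\tag{10}$$

*Property (P).* Let a run of $\mathcal C'_B$ start at $s$. Then $I=[s-E,s]$ is an initial segment of a run of $U_B$. Suppose that at most three faults of $B$ lie within distance $T$ of $I$. Then some $y\in B$ has none, and (P) gives $\mathcal C_y\cap I=\emptyset$. Also $\psi_B(I)\le3(2T+1)$. Now (9) gives $E+1\le E$, a contradiction. Thus

$$B\text{ has at least four faults within distance }E+T\text{ of }s.\tag{11}$$

Since $E+T\le G/2$, (8) gives $\psi'_B(s)\ge1$.

*Property (S).* Let $J=[s,t]$ be an initial segment of a run of $\mathcal C'_B$, and let $B'$ be adjacent to $B$. Put $\Psi=\psi'_B(J)+\psi'_{B'}(J)$.

If $|J|\le G/2$, then (11) and (8) give $\psi'_B\ge1$ throughout $J$. So $|J|\le\Psi$, which suffices.

Now let $|J|>G/2$. Let $k$ be the number of faults of $B$ or $B'$ within distance $E+T$ of $J$. By (11), $k\ge4$. We apply (10) to $I=[s-E,t]$.

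Every time in $U_{B'}\setminus\mathcal C'_{B'}$ is within distance $E$ of the start of a run of $U_{B'}$. By (P), it is within distance $E+T$ of a fault of $B'$. Hence

$$|U_{B'}\cap I|\le E+|\mathcal C'_{B'}\cap J|+(2E+2T+1)k .$$

Also $\psi_B(I)+\psi_{B'}(I)\le(2T+1)k$. Since $3(2T+1)\le E$, (10) yields

$$|J|\le4A^2|\mathcal C'_{B'}\cap J|+16A^2Ek .\tag{12}$$

It remains to bound $k$. The $k$ faults lie in an interval of at most $|J|+G<3|J|$ times. This interval is covered by at most $3|J|/(2G)+1\le3.5|J|/G$ windows of $2G$ times. By maximality, each window contains at most three ungrouped faults of each block. So at most $21|J|/G$ of the $k$ faults are ungrouped.

Each of the others belongs to a new fault within distance $5G/2$ of $J$. Since $T'=3G$ and $|J|>G/2$, such a new fault contributes at least $G/2$ to $\Psi$. There are therefore at most $2\Psi/G$ of these new faults, with at most $8\Psi/G$ members in total. Thus

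$$k\le\frac{21|J|+8\Psi}{G},\qquad\text{so}\qquad16A^2Ek\le\frac{|J|}2+\frac\Psi2 .$$

Substituting in (12) gives $|J|\le8A^2|\mathcal C'_{B'}\cap J|+\Psi$. This proves the claim.

### B. Growth of the Scales

Iterate the construction from $(A_0,T_0)=(2,0)$, and write $A_j,T_j,E_j,G_j$ for the values at level $j$. Then $A_j=2^{4\cdot2^j-3}$, and

$$2T_{j+1}+1\le2^{17}A_j^4(2T_j+1)\le2^{21\cdot2^j}(2T_j+1).$$

Also $T_j+E_j\le T_{j+1}$. Consequently

$$2T_j+1\le2^{21\cdot2^j},\qquad \sum_{i<j}E_i\le T_j .\tag{13}$$

### C. Probability of a Fault at Level $j$

A level-$j$ fault consists of $4^j$ distinct original faults. For a given level-$j$ site and time, let $M_j$ be the number of possible lists of their space-time positions, with repetitions allowed. Then $M_0=1$. Each of the four members of a level-$(j+1)$ fault has four possible sites and at most $2G_j+1$ possible times. By (13),

$$M_{j+1}\le\big(4\cdot2^{42\cdot2^j}M_j\big)^4 .$$

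Therefore

$$4^{-j}\log_2M_j\le\sum_{i\ge0}\frac{2+42\cdot2^i}{4^i}<87 .$$

By (H3) and a union bound, a given level-$j$ site has a fault at a given time with probability at most

$$(2^{87}p)^{4^j}.\tag{14}$$

### D. Conclusion of the Proof

Choose $j_0\ge0$ with $2^{21\cdot2^{j_0}}\le h<2^{42\cdot2^{j_0}}$. Suppose that $[t-h,t]\subset\mathcal C_v$. Passing from level $i$ to level $i+1$ removes at most the first $E_i$ times of this interval. By (13), the level-$j_0$ site containing $v$ is congested at time $t$.

Let $j\ge j_0$ be the highest level at which the site containing $v$ is congested at time $t$. It exists because congestion at level $j+1$ requires $t\ge E_j$, and $E_j\to\infty$. The level-$(j+1)$ site is not congested at $t$, so the current run of the level-$j$ site began after $t-E_j$. By (P), that site has a fault within distance $E_j+T_j\le T_{j+1}$ of $t$.

By (13) and (14), with $p=2^{-131}$,

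$$\mathbb P\{[t-h,t]\subset\mathcal C_v\}\le\sum_{j\ge j_0}2^{42\cdot2^j}(2^{87}p)^{4^j}\le\sum_{j\ge j_0}4^{-4^j}\le2^{-4^{j_0}} .$$

Since $2^{j_0}>(\log_2h)/42$, the lemma follows. ∎
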